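\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PX}{P^{\mathcal{X}}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\IFreg}{\mathrm{IF}^{\mathrm{reg}}}
\newcommand{\IFmix}{\mathrm{IF}^{\mathrm{mix}}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\epslim}{\lim_{\varepsilon\searrow 0}}

\newtheoremstyle{break}{10pt}{10pt}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\title{\textbf{An Elementary Proof of the Quantitative Robustness\\
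of Localized Support Vector Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Localized support vector machines train one kernel method on each region of
the input space and combine the results by weights. Their influence function
is known to exist and to be bounded. The known proof rests on a theorem for a
single SVM, which in turn needs an implicit function theorem in Banach spaces.
This article gives a short and self-contained proof. We define a candidate for
the influence function by the Riesz representation theorem and verify it by
one convexity inequality. The argument needs no topology on the input space
and no continuity of the second derivative of the loss. For regionwise
contamination it halves the known upper bound, and the new constant is
optimal. If the distribution is contaminated before it is restricted to the
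regions, the influence function is still bounded, but the bound has to depend
on the probabilities of the regions.
\end{abstract}

\section{Introduction}

This paper deals with the influence function of support vector machines (SVMs)
\citep{boser1992,cortes1995} that are learned locally. General background on
SVMs for classification and regression can be found in \citet{steinwart2008}.
For the localized method, \citet{dumpert2018} studied consistency and the
maxbias, and \citet{koehler2022} studied stability. \citet{dumpert2019} showed
that its influence function exists and is bounded (Theorem~3.4 there) and gave
an explicit bound (Theorem~3.5 and Corollary~3.6 there). Our aim is a simpler
proof of these results.

\citet{dumpert2019} reduces the problem to a single SVM and then quotes
\citet[Theorem~10]{christmann2009}, where the analytic work is done. The method
behind that theorem goes back to \citet{christmann2004,christmann2007}. One
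writes the optimality condition as an equation involving Bochner integrals and
proves that it is continuously Fr\'echet differentiable. One shows, by Ulam's
theorem and the continuity of the kernel, that the derivative is a compact
perturbation of a multiple of the identity. One inverts it by the Fredholm
alternative and applies an implicit function theorem. The explicit bound is
then taken from a representer theorem
\citep[Theorems~7 and~12]{christmann2009}. In related work,
\citet{hable2012} obtains Hadamard differentiability of the SVM, and
\citet[Appendix~F]{zhang2024} work with an implicit function theorem for
strictly monotone maps.

None of these steps is needed below. We first define a function $u$ by a linear
equation. We then check that $f+\eps u$, where $f$ is the uncontaminated SVM,
satisfies the contaminated optimality condition up to an error $o(\eps)$. By
convexity it lies within $o(\eps)$ of the contaminated SVM. All integrals are
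real-valued, and the only tools beyond elementary calculus and Hilbert space
geometry are the Riesz representation theorem and dominated convergence.

The ingredients are classical. The construction of $u$ is the symmetric case of
the Lax--Milgram lemma, and the equation for $u$ is the weak form of the known
formula for the influence function. Strong convexity is the usual source of
stability bounds for SVMs \citep{bousquet2002}. Judging an approximate
minimizer by the gradient of the objective is a standard idea in optimization.
For finite samples and finitely many parameters it is applied to Newton and
influence function approximations by \citet{guo2020} and
\citet[Lemma~1]{wilson2020}; see \citet{razafindrakoto2026} for such
approximations of empirical kernel methods. Here this idea is used to prove
that the influence function exists, for every distribution.

Section~\ref{svm} proves the facts about a single SVM that we use, and
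Section~\ref{local} describes the localized predictor. Section~\ref{results}
contains the main results. It also separates two ways of contaminating a
localized SVM which are identified in \citet{dumpert2019}. Existence and
boundedness hold for both. The explicit bound of that paper holds for the one
used in its proofs and fails for the other. Section~\ref{summary} concludes.

\section{Prerequisites}

\subsection{Support vector machines}\label{svm}

Let $\X$ be a measurable space and let $\Y\subset\R$ be closed. A distribution
is a probability measure on $\X\times\Y$. We regard functions on $\X$ also as
functions on $\X\times\Y$. The kernel $k$ on $\X$ and the measurable loss
function $L:\Y\times\R\to[0,\infty[$ are subject to the following assumptions,
in which primes denote derivatives in the last argument.
\begin{itemize}
\item[\textbf{(K)}] All functions $k(\cdot,x)$ are measurable, and
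$\kappa:=\sup_{x\in\X}\sqrt{k(x,x)}<\infty$.
\item[\textbf{(L)}] All functions $L(y,\cdot)$ are convex, twice
differentiable, and Lipschitz continuous with a common constant $|L|_1$.
Moreover, $M:=\sup_{y,t}L''(y,t)<\infty$.
\end{itemize}
Let $H$ be the reproducing kernel Hilbert space (RKHS) of $k$. The identity
$h(x)=\langle h,k(\cdot,x)\rangle_H$ gives
\begin{equation}\label{sup}
\|h\|_\infty\le\kappa\,\|h\|_H,\qquad h\in H.
\end{equation}
So every $h\in H$ is a uniform limit of linear combinations of the functions
$k(\cdot,x)$, and is therefore measurable. For $g\in H$ we abbreviate
\[
L'_g(x,y):=L'(y,g(x)),\qquad L''_g(x,y):=L''(y,g(x)).
\]
These functions are measurable, being pointwise limits of difference quotients.
They satisfy $|L'_g|\le|L|_1$ and $0\le L''_g\le M$.

Fix $\lambda>0$ and let $L^*(y,t):=L(y,t)-L(y,0)$ be the shifted loss. The SVM
$f_P$ of a distribution $P$ is the minimizer over $g\in H$ of
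\[
\mathcal R_P(g):=\lambda\|g\|_H^2+\int L^*(y,g(x))\,dP(x,y).
\]
By dominated convergence, with bound $|L|_1\|h\|_\infty$, the derivative of
$s\mapsto\mathcal R_P(g+sh)$ at $s=0$ is
\[
D_P(g;h):=2\lambda\langle g,h\rangle_H+\int L'_g\,h\,dP,\qquad g,h\in H.
\]
The following facts are standard. We include their proof to keep the paper
self-contained.

\begin{prp}\label{basic}
Assume \textbf{(K)} and \textbf{(L)}. For every distribution $P$ the SVM $f_P$
exists and is unique, and for all $g,h\in H$
\begin{align}
D_P(f_P;h)&=0,\label{stationary}\\
2\lambda\,\|g-f_P\|_H^2&\le D_P(g;\,g-f_P).\label{residual}
\end{align}
\end{prp}

\begin{proof}
By \eqref{sup}, the integral in $\mathcal R_P(g)$ is a Lipschitz function of
$g$. Hence $\mathcal R_P$ is continuous and has a finite infimum $m$.
Convexity of $L$ and the parallelogram law give
\[
\tfrac{\lambda}{2}\|g-h\|_H^2
\le\mathcal R_P(g)+\mathcal R_P(h)-2\mathcal R_P\bigl(\tfrac{g+h}{2}\bigr)
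\le\mathcal R_P(g)+\mathcal R_P(h)-2m.
\]
So a minimizing sequence is Cauchy, and its limit is the only minimizer.
Directional derivatives vanish there, which is \eqref{stationary}. Subtracting
$D_P(f_P;g-f_P)=0$ we get
\[
D_P(g;g-f_P)=2\lambda\|g-f_P\|_H^2+\int(L'_g-L'_{f_P})(g-f_P)\,dP.
\]
The integrand is nonnegative because $L'(y,\cdot)$ is nondecreasing. This
proves \eqref{residual}.
\end{proof}

\subsection{Regions and the composed predictor}\label{local}

We use the construction of \citet{dumpert2018}. Let $\X_1,\dots,\X_B$ be
measurable sets which cover $\X$ and may overlap. Each region $\X_b$ carries a
parameter $\lambda_b>0$ and a kernel $k_b$ which satisfies \textbf{(K)} on
$\X_b$, with constant $\kappa_b$ and RKHS $H_b$. Functions on $\X_b$ are
extended by zero to $\X$. The weights $w_b:\X\to[0,1]$ are measurable, their
sum is $1$, and $w_b$ vanishes outside $\X_b$.

For a distribution $P$ put $p_b:=P(\X_b\times\Y)$. If $p_b>0$, let
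\[
P_b:=p_b^{-1}\,P|_{\X_b\times\Y},
\]
and let $f_{b,P_b}\in H_b$ be the SVM of $P_b$ for $k_b$ and $\lambda_b$. The
composed predictor is
\[
f_P^{\comp}:=\sum_{b=1}^B w_b\,f_{b,P_b},
\]
where any measurable function may stand in for $f_{b,P_b}$ if $p_b=0$. As in
\citet{dumpert2019}, predictors are compared in $L^\infty(\PX)$, where $\PX$ is
the marginal distribution of $P$ on $\X$. If $p_b=0$, then $w_b=0$ holds
$\PX$-almost surely, so this choice has no effect.

This setting contains that of \citet[Theorem~3.4]{dumpert2019}, where we read
the suprema of $L'(y,\cdot)$ and $L''(y,\cdot)$ as suprema over the real
argument, in line with Proposition~3.2 there. That theorem assumes in addition
that the regions are complete separable metric spaces and that the kernels and
$L''(y,\cdot)$ are continuous.

\section{Robustness in terms of the influence function}\label{results}

We begin with a single SVM. For distributions $P$ and $Q$ and $0<\eps<1$ write
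\[
P^\eps:=(1-\eps)P+\eps Q.
\]
The total variation norm is normalized as
$\|P-Q\|_{\TV}:=|P-Q|(\X\times\Y)\le2$.

\begin{dfi}
The influence function of the SVM at $P$ in the direction $Q$ is
\[
\IF(Q;P):=\epslim\frac{f_{P^\eps}-f_P}{\eps},
\]
provided that this limit exists in the norm of $H$.
\end{dfi}

The notion of \citet{hampel1968} is the case of a Dirac measure $Q=\delta_z$. A
general $Q$ causes no additional work. The next proposition is the main step of
the paper.

\begin{prp}\label{single}
Assume \textbf{(K)} and \textbf{(L)}, let $P$ and $Q$ be distributions, and put
$f:=f_P$. Then $\IF(Q;P)$ exists. It is the unique $u\in H$ with
\begin{equation}\label{linear}
2\lambda\langle u,h\rangle_H+\int L''_f\,u\,h\,dP=\int L'_f\,h\,d(P-Q)
\qquad\text{for all }h\in H,
\end{equation}
and it satisfies
\begin{equation}\label{ubound}
\|u\|_H\le\frac{\kappa\,|L|_1}{2\lambda}\,\|P-Q\|_{\TV}
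\le\frac{\kappa\,|L|_1}{\lambda}.
\end{equation}
\end{prp}

\begin{proof}
By $0\le L''_f\le M$ and \eqref{sup}, the left side of \eqref{linear} is an
inner product on $H$ whose norm is equivalent to $\|\cdot\|_H$. The right side
is a bounded linear functional of $h$. So the Riesz representation theorem
gives a unique solution $u$. The choice $h=u$ yields
$2\lambda\|u\|_H^2\le|L|_1\,\kappa\|u\|_H\,\|P-Q\|_{\TV}$, which is
\eqref{ubound}.

Now put $g:=f+\eps u$ and $\Delta_\eps:=L'_g-L'_f$. By the mean value theorem,
$|\Delta_\eps|\le\eps M\|u\|_\infty$. We subtract $D_P(f;h)=0$ and then insert
\eqref{linear}. For every $h\in H$ this gives
\begin{align*}
D_{P^\eps}(g;h)
&=2\lambda\eps\langle u,h\rangle_H+\int\Delta_\eps\,h\,dP
  +\eps\int L'_g\,h\,d(Q-P)\\
&=\int(\Delta_\eps-\eps L''_f\,u)\,h\,dP+\eps\int\Delta_\eps\,h\,d(Q-P).
\end{align*}
Take $h=g-f_{P^\eps}$. By \eqref{residual}, applied to $P^\eps$, the left side
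is at least $2\lambda\|h\|_H^2$. On the right side we use
$|h|\le\kappa\|h\|_H$. Therefore
\[
\Bigl\|\frac{f_{P^\eps}-f}{\eps}-u\Bigr\|_H=\frac{\|h\|_H}{\eps}
\le\frac{\kappa}{2\lambda}
\left(\int\Bigl|\frac{\Delta_\eps}{\eps}-L''_f\,u\Bigr|\,dP
+2\eps M\|u\|_\infty\right).
\]
The integrand is at most $2M\|u\|_\infty$. It tends to $0$ at every point
$(x,y)$, because $L''(y,f(x))\,u(x)$ is the derivative of
$\eps\mapsto L'(y,f(x)+\eps u(x))$ at $\eps=0$. Dominated convergence finishes
the proof.
\end{proof}

Note that $u$ is fixed before $\eps$ varies. Thus $L'$ is differentiated only
at the point $f$ and only along the line $f+\eps u$. This is why the proof
needs no continuity of a derivative in operator norm and no prior information
on the map $\eps\mapsto f_{P^\eps}$.

We turn to the composed predictor. Define $q_b$ and $Q_b$ from $Q$ in the same
way as $p_b$ and $P_b$ from $P$. One can either contaminate each regional
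distribution, or form the mixture $P^\eps$ first and restrict it afterwards.
For the first possibility put, whenever $p_b>0$,
\[
\tilde P_{b,\eps}:=
\begin{cases}
(1-\eps)P_b+\eps Q_b,&\text{if }q_b>0,\\
P_b,&\text{if }q_b=0.
\end{cases}
\]

\begin{dfi}
The influence functions of the composed predictor under regionwise
contamination and under mixture are the following limits in $L^\infty(\PX)$,
provided that they exist:
\begin{align*}
\IFreg(Q;P)&:=\epslim\ \sum_{b:\,p_b>0}w_b\,
  \frac{f_{b,\tilde P_{b,\eps}}-f_{b,P_b}}{\eps},\\
\IFmix(Q;P)&:=\epslim\ \frac{f^{\comp}_{P^\eps}-f^{\comp}_P}{\eps}.
\end{align*}
\end{dfi}

The proofs in \citet{dumpert2019} concern $\IFreg$, whereas Definition~3.3
there, taken literally, describes $\IFmix$. We treat both. Let
\[
A:=\{b:\ p_b>0\text{ and }q_b>0\}.
\]
For $b\in A$ let $u_b:=\IF(Q_b;P_b)\in H_b$ be the function provided by
Proposition~\ref{single} on the region $\X_b$.

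\begin{thm}[Existence]\label{existence}
Let $L$ satisfy \textbf{(L)} and let every $k_b$ satisfy \textbf{(K)}. Then
both influence functions exist for all distributions $P$ and $Q$, and
\begin{equation}\label{formulas}
\IFreg(Q;P)=\sum_{b\in A}w_b\,u_b,\qquad
\IFmix(Q;P)=\sum_{b\in A}\frac{q_b}{p_b}\,w_b\,u_b.
\end{equation}
\end{thm}

\begin{proof}
Regions with $p_b=0$ contribute nothing in $L^\infty(\PX)$. Regions with
$p_b>0=q_b$ contribute nothing either, since
$\tilde P_{b,\eps}=(P^\eps)_b=P_b$ for them. For $b\in A$ and $h\in H_b$ we
have $\|w_bh\|_\infty\le\kappa_b\|h\|_{H_b}$, so it suffices to take the limits
in $H_b$. The first formula now follows from Proposition~\ref{single}. For the
second, observe that
\[
(P^\eps)_b=(1-t)P_b+tQ_b\qquad\text{with}\qquad
t=\frac{\eps q_b}{(1-\eps)p_b+\eps q_b}.
\]
Proposition~\ref{single} gives $f_{b,(P^\eps)_b}-f_{b,P_b}=t\,u_b+o(t)$ in
$H_b$, and $t/\eps\to q_b/p_b$.
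\end{proof}

Both influence functions are bounded uniformly in the contaminating
distribution, and in particular in the point $z$ if $Q=\delta_z$.

\begin{thm}[Upper bound]\label{upper}
Under the assumptions of Theorem~\ref{existence}, for all $P$ and $Q$,
\begin{align}
\|\IFreg(Q;P)\|_{L^\infty(\PX)}
&\le|L|_1\,\sup_{x\in\X}\ \sum_{b=1}^B w_b(x)\,\frac{\kappa_b^2}{\lambda_b},
\label{regbound}\\
\|\IFmix(Q;P)\|_{L^\infty(\PX)}
&\le|L|_1\,\sup_{x\in\X}\ \sum_{b:\,p_b>0}w_b(x)\,
\frac{\kappa_b^2}{p_b\,\lambda_b}.\label{mixbound}
\end{align}
\end{thm}

\begin{proof}
By \eqref{sup} and \eqref{ubound}, $|u_b|\le|L|_1\kappa_b^2/\lambda_b$
everywhere. Insert this and $q_b\le1$ into \eqref{formulas}.
\end{proof}

\begin{cor}\label{uniform}
Under the same assumptions, uniformly in $P$ and $Q$,
\[
\|\IFreg(Q;P)\|_{L^\infty(\PX)}\le|L|_1\,
\min\left\{\sum_{b=1}^B\|w_b\|_\infty\,\frac{\kappa_b^2}{\lambda_b},\ \
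\max_{1\le b\le B}\frac{\kappa_b^2}{\lambda_b}\right\}.
\]
\end{cor}

\begin{proof}
In \eqref{regbound}, use either $w_b(x)\le\|w_b\|_\infty$ or
$\sum_b w_b(x)=1$.
\end{proof}

The first of these two bounds is half of the bound
\begin{equation}\label{old}
2\,|L|_1\sum_{b=1}^B\|w_b\|_\infty\,\lambda_b^{-1}\kappa_b^2
\end{equation}
in \citet[Theorem~3.5 and Corollary~3.6]{dumpert2019}. The second does not grow
with the number of regions.

It is instructive to compare the proof with the usual estimate of the maxbias.
Apply \eqref{residual} to $P^\eps$ with $g=f_P$. Since
$D_{P^\eps}(f_P;h)=\eps\int L'_{f_P}\,h\,d(Q-P)$, we obtain
$\|f_{P^\eps}-f_P\|_H\le\eps\kappa|L|_1/\lambda$. Bounds of this type are well
known, also for non-smooth losses \citep[Theorem~12]{christmann2009}. So both
notions of robustness follow from the same inequality: the trial function $f_P$
gives the maxbias, and the trial function $f_P+\eps u$ gives the influence
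function.

Two examples show the limits of Theorem~\ref{upper}. In both, every region is a
single point and every kernel equals $1$, so that $H_b=\R$ and $\kappa_b=1$.
Both satisfy the assumptions of \citet[Theorem~3.4]{dumpert2019}.

\begin{exa}[The constant in \eqref{regbound} is optimal]
Let $\X=\{x\}$, $B=1$ and $\Y=\R$. Take the logistic regression loss
$L(y,t)=2\ln\cosh((t-y)/2)$, for which $L'(y,t)=\tanh((t-y)/2)$ and $|L|_1=1$.
Let $P=\delta_{(x,-a)}$ and $Q=\delta_{(x,a)}$. Equation \eqref{stationary}
shows that $|f_P|\le1/(2\lambda)$ for every $a$. Hence, by \eqref{linear},
\[
\IFreg(Q;P)=\frac{L'(-a,f_P)-L'(a,f_P)}{2\lambda+L''(-a,f_P)}
\longrightarrow\frac1\lambda\qquad(a\to\infty).
\]
The limit equals the right side of \eqref{regbound}.
\end{exa}

\begin{exa}[The factor $1/p_b$ in \eqref{mixbound} is needed]
Let $\X=\{1,2\}$, $\X_b=\{b\}$, $\lambda_1=\lambda_2=1$ and $\Y=\{-1,1\}$. Take
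the logistic classification loss $L(y,t)=\ln(1+e^{-yt})$, for which $|L|_1=1$,
$L'(y,0)=-y/2$ and $L''(y,0)=1/4$. Under $P$ let the output be uniformly
distributed and independent of the input, with $0<p_1<1$. Let
$Q=\delta_{(1,1)}$. Since $D_{P_1}(0;\cdot)=0$, inequality \eqref{residual}
gives $f_{1,P_1}=0$. Equation \eqref{linear} becomes
$(2+\frac14)u_1=\frac12$, so
\[
\|\IFreg(Q;P)\|_{L^\infty(\PX)}=\frac29,\qquad
\|\IFmix(Q;P)\|_{L^\infty(\PX)}=\frac{2}{9p_1}.
\]
Here \eqref{old} equals $4$, which the second norm exceeds if $p_1<1/18$.
Letting $p_1\to0$ shows that no bound for $\IFmix$ is uniform in $P$.
\end{exa}

Thus \eqref{old} has to be understood as a statement about regionwise
contamination. The reason is that a mass $\eps$ placed in a region of
probability $p_b$ forms a fraction of about $\eps/p_b$ of the mass of that
region. Without regionalization, that is for $B=1$, the two influence functions
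coincide.

\section{Summary}\label{summary}

We have proved that the influence function of a localized SVM exists and is
bounded, without quoting any earlier result on SVMs. The Riesz representation
theorem provides the derivative together with its bound. One convexity
inequality and dominated convergence show that the difference quotients
converge to it. The proof covers arbitrary contaminating distributions,
measurable regions and bounded measurable kernels. Under regionwise
contamination the bound is independent of the distribution and has an optimal
constant. Under contamination of the whole distribution, the contribution of
region $b$ is multiplied by $q_b/p_b$.

\end{document}
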